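# Joint Sparse Recovery from K+1 Gaussian Measurements in Polynomial Time: Logarithmic Rank Suffices for Signals in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $B$ vectors of length $N$ with a common support of size $K$, each observed through $M$ noiseless i.i.d. Gaussian measurements. The sparsest solution is unique once $M=K+1$, and MUSIC finds it efficiently if the measurement matrix is shared and the signal has rank $K$. We show that rank of order $\ln N$ is enough. More generally, if $B\ge C_0\ln(eN/\Delta)$ for an absolute constant $C_0$, a polynomial-time pursuit recovers any fixed signal whose nonzero rows are in general position from $M=K+\Delta$ measurements, with high probability. With independent matrices, it suffices that all $B$ vectors have exactly the same support. The overhead $\Delta$ thus decays exponentially in $B$, without any assumption on the prior, the dynamic range or the conditioning of the signal. For $\Delta=1$ and $K=N^{o(1)}$, the pursuit succeeds when $B/\ln N$ exceeds $2/(1-\ln2)$ by a fixed margin. For a shared matrix and $\ln N\ll K=N^{o(1)}$, we prove a matching lower bound for tests of degree $o(K/\ln N)$.

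## I. Introduction

Compressed sensing asks how many linear measurements are needed to reconstruct a sparse vector, and at what computational cost. In many applications, $B$ vectors of length $N$ share a support of size $K$, and each is measured $M$ times. In the multiple measurement vector (MMV) problem all vectors are measured with one matrix. In distributed compressed sensing (DCS) the matrices are independent.

For Gaussian matrices and no noise, $M=K+1$ is the smallest number for which the $K$-sparse solution is unique. Exhaustive search attains it with a single vector [2], so the benefit of further vectors is computational. The question is how fast the overhead $\Delta=M-K$ of an efficient decoder can fall as $B$ grows.

Hannak et al. [1] analyze Bayesian approximate message passing (AMP) for a Bernoulli–Gauss prior and fixed $B$. They prove that, for MMV, it is equivariant under invertible mixing of the channels, and they observe that its phase transition fades as $B$ increases. They ask what happens as the noise vanishes and what role anisotropy plays there. They also contrast their regime with analyses in which $B$ grows with $N$.

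We treat the noiseless problem with one bound that covers both regimes. Equivariance suggests that a decoder should depend on the span of the measurement vectors rather than on their sizes. We apply this principle after every step of a greedy pursuit, and the prior drops out of the analysis.

### A. Related Work

For MMV signals of rank $K$, MUSIC succeeds with $M=K+1$ [3], [4]. For smaller rank, rank-aware pursuits and their combinations with MUSIC were developed in [4]–[6]. Blanchard and Davies [7] proved that $M\ge CK(1+B^{-1}\ln N)$ Gaussian measurements suffice for signals in general position. For rank of order $\ln N$ this gives $M=O(K)$; see also the overview in [8]. Approaching $K+1$ efficiently at rank below $K$ is the stated aim of [9]. To our knowledge, no earlier guarantee reaches $K+1$ at logarithmic rank for arbitrary amplitudes.

If the nonzero entries are random with comparable variances, thresholding finds the support from $O(\ln N)$ vectors [10], [11], in DCS even with $M<K$ [11]. These guarantees deteriorate with the ratio of the largest to the smallest row variance.

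In the regime $K/N\to\epsilon$, $M/N\to R$, the analysis in [1] builds on the replica calculation in [12]. The group lasso needs $R\ge2\epsilon-\epsilon^2$ however large $B$ is, whereas AMP with James–Stein shrinkage reaches $R=\epsilon+O(1/B)$ without a prior [13], [14]. Spatial coupling reaches every $R>\epsilon$, but uses designed matrices and a known prior [15].

### B. Contributions

Our main result is that

$$M=K+\big\lceil Ne^{1-B/C_0}\big\rceil$$

noiseless Gaussian measurements suffice for exact polynomial-time recovery of any fixed nondegenerate signal, with high probability. Nondegenerate means general position for MMV and identical supports for DCS. This lowers the rank needed for $M=K+1$ from $K$ to $O(\ln N)$. At fixed $B$, it replaces the $O(1/B)$ excess rate of James–Stein shrinkage by an exponentially small one.

For $M=K+1$ and $K=N^{o(1)}$ we obtain the leading constant

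$$c_*=\frac{2}{1-\ln2}\approx6.52$$

in front of $\ln N$. For MMV with $K\gg\ln N$, we show that low-degree tests cannot improve it. We also give a partial support guarantee under anisotropic Gaussian noise when $\Delta\ge2B^2$.

Several ingredients are known. The subspace score and the MUSIC completion come from [4]–[7], and selection in batches with control of false discoveries comes from [16]. Our treatment of false selections extends the independence argument of [17]. The lower bound uses conditioning as in [18] and coordinate degree as in [19]. The new ingredients are:

- a bound on the true scores that holds at every stage, even when the remaining system is nearly square;
- a batch rule whose total false-selection rate stays small over all rounds;
- a score based on nested subspaces that keeps the full error exponent when few unknowns remain.

### C. Outline

Section II describes the model and the algorithm. Section III states the recovery guarantees and Section IV the lower bound. Section V concludes. The theorems are proved in the Appendix.

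### D. Notation

We write $A_T$ for the columns of a measurement matrix indexed by $T$, and $a_n$ for its $n$th column. For the signal matrix, $X_U$ denotes the rows indexed by $U$, and $x_n\in\mathbb R^B$ is the $n$th row. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The symbol $\chi^2_d$ denotes a chi-square variable with $d$ degrees of freedom. Running time counts operations on real numbers.

## II. Stagewise Rank-Aware Pursuit

### A. Measurement Model

We observe

$$y(b)=A(b)x(b)+w(b),\qquad b=1,\dots,B,\tag{1}$$

where each $A(b)\in\mathbb R^{M\times N}$ is standard Gaussian. The matrices all equal $A$ for MMV and are independent for DCS. The signal $X=(x(1),\dots,x(B))$ is fixed. Its nonzero rows form a set $S$ of size $K\ge1$, and $M=K+\Delta\le N$ with $\Delta\ge1$.

The rows of $(w(1),\dots,w(B))$ are i.i.d. $\mathcal N(0,\Sigma_w)$ and independent of the matrices. We take $\Sigma_w=0$ except in Theorem 2.

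We call $X$ *nondegenerate* in the following cases.

- **MMV:** any $\min(K,B)$ nonzero rows are linearly independent (general position).
- **DCS:** every $x(b)$ has support exactly $S$.

Both conditions hold almost surely whenever the entries of $X_S$ have a joint density.

### B. Scores

The algorithm grows a set $T$ of selected indices. Throughout, we write

$$m=M-|T|,\qquad U=S\setminus T,\qquad k=|U|.$$

Let $\Pi_b$ project onto the orthogonal complement of the columns of $A_T(b)$, and let $r(b)=\Pi_by(b)$. For MMV, write $\Pi=\Pi_b$ and $\mathcal R_i=\operatorname{span}(r(1),\dots,r(i))$, with $\mathcal R_0=\{0\}$ and $\mathcal R=\mathcal R_B$.

The *energy score* of $n\notin T$ is

$$e_n=\|P_{\mathcal R}\,a_n\|^2\ \ \text{(MMV)},\qquad e_n=\sum_{b:\,r(b)\ne0}\frac{\langle a_n(b),r(b)\rangle^2}{\|r(b)\|^2}\ \ \text{(DCS)},\tag{2}$$

where $P_{\mathcal R}$ is the orthogonal projection onto $\mathcal R$.

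For fixed $T$ and $k\gg B$, a column outside $S$ has score $\chi_B^2$. The average score over $U$ is about $B(1+m/k)\ge2B$ for every nondegenerate $X$. The probability that $\chi^2_B$ exceeds $2B$ decays like $e^{-B/c_*}$, which explains the constant $c_*$.

For MMV this advantage disappears as $k$ and $m$ approach $B$, because $\mathcal R$ then fills most of the remaining space. For that stage we use the *nested score*

$$L_n=\sum_{i=1}^B\omega_i\ln\frac{d_{i-1}(n)}{d_i(n)},\qquad d_i(n)=\operatorname{dist}^2(\Pi a_n,\mathcal R_i),\quad \omega_i=m-i-\tfrac12.\tag{3}$$

### C. The Algorithm

> **Algorithm 1.** Input: $y(b)$, $A(b)$ and a threshold $\lambda$. Start with $T=\emptyset$ and repeat:
>
> 1. Set $m=M-|T|$ and compute the residuals. If all of them vanish, exit.
> 2. For MMV, set $J=\{n\notin T:\Pi a_n\in\mathcal R\}$. For DCS, set $J=\emptyset$.
> 3. If $J=\emptyset$, the model is MMV and $m\le B^2$, set $J=\{n\notin T:L_n\ge\lambda\}$.
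> 4. If $J=\emptyset$ and either the model is DCS or $m>B^2$, examine
> $$J_j=\{n\notin T:e_n\ge\lambda+8\ln(m/j)\},\qquad j=1,\dots,m.$$
> Set $J=J_j$ for the first $j$ with $|J_j|\ge j$, if there is one.
> 5. If $J=\emptyset$ or $|T|+|J|\ge M$, exit. Otherwise replace $T$ by $T\cup J$.
>
> Output: $T$ and the least-squares estimate supported on $T$.

Line 2 is the MUSIC step. There are at most $M$ rounds, and the total cost is $O(BM^2N)$ operations. The algorithm uses neither $K$ nor any statistics of the signal or the noise.

## III. Recovery Guarantees

### A. Noiseless Measurements

The following theorem is proved in Appendices A–D.

**Theorem 1.** *For every $\eta\in(0,1]$ there are constants $\delta,c,C>0$ with the following property. Suppose that*

$$B\ge(c_*+\eta)\ln\frac N\Delta+C\ln\frac{eM}{\Delta}.\tag{4}$$

*Let $X$ be nondegenerate and $\Sigma_w=0$. Then, for both MMV and DCS, Algorithm 1 with $\lambda=(2-8\delta)B$ returns $X$ with probability at least $1-3N^{-c}$.*

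Take $\eta=1$ and $C_0=c_*+1+C$. Since $M\le N$, condition (4) follows from $B\ge C_0\ln(eN/\Delta)$. We have not optimized $C_0$. The theorem has three consequences.

- **The minimal number of measurements.** For every $K<N$, $M=K+1$ suffices when $B\ge C_0\ln(eN)$. If $K=N^{o(1)}$, then $B\ge(c_*+\eta)\ln N$ suffices for any fixed $\eta>0$ and large $N$.
- **Fixed $B$.** If $K/N\to\epsilon$, recovery is exact with probability tending to one at every rate $R$ with $\epsilon+e^{1-B/C_0}<R<1$.
- **Anisotropy.** These bounds cover the Bernoulli–Gauss prior of [1] with any nonsingular covariance. The covariance need not be known, and its conditioning does not enter.

If an MMV signal only has the property that any $B'<B$ nonzero rows are independent, we can mix the channels with a Gaussian $B\times B'$ matrix and apply the theorem with $B'$.

The guarantee is for each fixed signal. For MMV with $B<K$, one matrix cannot identify all signals at $M=K+1$ [4].

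### B. Anisotropic Noise

For $U\subseteq S$, let $\Sigma_U$ be $X_U^TX_U$ for MMV and its diagonal part for DCS. Whenever the inverse exists, define

$$\theta(U)=\operatorname{tr}\big[\Sigma_U(\Sigma_U+\Sigma_w)^{-1}\big].\tag{5}$$

The joint diagonalization of [1] turns this into $\sum_b\mathrm{SNR}_b/(1+\mathrm{SNR}_b)$, where the $\mathrm{SNR}_b$ are the generalized eigenvalues of $(\Sigma_U,\Sigma_w)$. Thus $\theta(U)$ is the effective number of channels in which the rows $U$ stand above the noise. Without noise it equals $B$.

**Theorem 2.** *Assume (4) and $\Delta\ge2B^2$. Let $\Sigma_w$ be positive definite, and diagonal in the DCS case. Let $X$ be any signal with $K$ nonzero rows. With the constants and the threshold of Theorem 1, the output of Algorithm 1 satisfies*

$$|T\setminus S|<\Delta/B^2\qquad\text{and}\qquad\theta(S\setminus T)<(1-\delta)B$$

*with probability at least $1-3N^{-c}$.*

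In particular, if $\Sigma_U\succeq\delta^{-1}\Sigma_w$ for every $U\subseteq S$ of size $k_0$, then fewer than $k_0$ rows are missed.

## IV. A Lower Bound on the Rank

### A. Low-Degree Tests

Since exhaustive search succeeds with $B=1$, a converse to Theorem 1 must restrict the decoder. We consider MMV and two distributions of $(A,Y)$, where $Y\in\mathbb R^{M\times B}$.

- Under $\mathbb P_0$, the matrices $A$ and $Y$ are independent and standard Gaussian.
- Under $\mathbb P_1$, we have $Y=AX$. The support $S$ is uniform among sets of size $K$, and $X_S$ is uniform among $K\times B$ matrices with orthonormal columns.

Under $\mathbb P_1$ the signal is almost surely nondegenerate. Under $\mathbb P_0$ there is almost surely no solution with $K<M$ nonzero rows. A successful decoder therefore distinguishes the two distributions.

Let $\mathcal V_D$ be the class of finite sums of functions in $L^2(\mathbb P_0)$, each depending on $Y$ and on at most $D$ columns of $A$. It contains all polynomials of degree at most $D$.

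**Theorem 3.** *Fix $\eta\in(0,1]$. Let $N\to\infty$ with $K=N^{o(1)}$, $K<M=(1+o(1))K$, $1\le D=o(K/\ln N)$ and*

$$B\le(c_*-\eta)\ln N.$$

*Then, uniformly over $g\in\mathcal V_D$ with finite variance under $\mathbb P_1$,*

$$|\mathbb E_1g-\mathbb E_0g|\le o(1)\Big(\sqrt{\operatorname{Var}_1g}+\sqrt{\operatorname{Var}_0g}\Big).$$

The proof is in Appendix E. For $M=K+1$ and $(\ln N)^3\le K=N^{o(1)}$, Theorems 1 and 3 meet at $B\sim c_*\ln N$, and $D$ may grow faster than $\ln N$.

Such a bound is the usual evidence of computational hardness. It does not cover all polynomial-time algorithms, and lattice methods circumvent bounds of this type in some noiseless problems with discrete signals [20].

### B. Larger Supports

A decoder for sparsity $K$ can be used for a smaller sparsity $K'$ with the same $\Delta$. Let $(A',Y'=A'X')$ be an instance of $\mathbb P_1$ with sparsity $K'=N^{o(1)}$ and $N-K+K'$ columns.

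Draw independent standard Gaussian matrices $H\in\mathbb R^{M\times(K-K')}$, $G\in\mathbb R^{M\times(N-K+K')}$ and $Z\in\mathbb R^{(K-K')\times B}$. Let $V$ be an orthonormal basis of the orthogonal complement of the columns of $H$, and set

$$A''=VA'+HH^+G,\qquad Y=VY'+NHZ=A''X'+H(NZ-H^+GX').$$

The matrix $(A'',H)$ is standard Gaussian and independent of $X'$. Given everything except $Z$, the laws of $NZ-H^+GX'$ and $NZ$ differ by at most $\|H^+GX'\|_F/N$ in total variation. This tends to zero in mean, since

$$\mathbb E\|H^+GX'\|_F^2=\frac{B(K-K')}{K'+\Delta-1}\le K.$$

The new instance is therefore within $o(1)$ in total variation of one whose signal is nondegenerate and independent of the matrix. Consequently, if the testing problem in Theorem 3 is hard for all polynomial-time algorithms, then rank $(c_*-o(1))\ln N$ is necessary at $M=K+1$ for every $(\ln N)^3\le K\le N/2$.

## V. Conclusions

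For noiseless Gaussian measurements and nondegenerate signals, the overhead of efficient joint sparse recovery decays exponentially in the number of vectors. It falls to a single measurement at $B=O(\ln N)$, whatever the amplitudes and correlations are. For MMV with $(\ln N)^3\le K=N^{o(1)}$, the leading constant $2/(1-\ln2)$ agrees with the low-degree lower bound.

When $K$ is a power of $N$, our two bounds differ by a constant factor. The second term of (4) comes from a union bound over the sets $T$, and we do not know whether it can be removed. Noise tolerance at $\Delta=1$ and non-Gaussian matrices are not treated here.

## Appendix

### A. Parameters and Regular Sets

Let $\varphi(u)=u-1-\ln u$, so that $c_*=2/\varphi(2)$. Fix $\delta\in(0,1/12]$ with

$$2/\varphi(2-8\delta)\le c_*+\eta/2.$$

Then $\lambda\ge4B/3$. Put $\ell=\ln(eM/\Delta)\ge1$. By (4), $B\ge C\ell$, so we may assume that $B$ and $B/\ell$ exceed any constant depending on $\eta$. Also $\ln(N/\Delta)\le B$. Below, $c_1,c_2>0$ depend only on $\eta$. We discard the null event that some $M$ columns of some $A(b)$ are dependent.

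Let $F=\lceil\Delta/B^2\rceil$. Call $T$ *regular* if $f=|T\setminus S|<F$, or equivalently $f<\Delta/B^2$. Since $m=k+\Delta-f$, a regular set satisfies

$$m\ge k+1,\qquad m>\Delta/2.\tag{6}$$

We now count regular sets. The function $u\mapsto u\ln(ea/u)$ increases on $(0,a]$. Hence

$$\ln\binom Kk\le m\ln\frac{eM}m\le2m\ell,\qquad\ln\binom Nf\le\frac\Delta{B^2}(1+B+2\ln B)\le m.$$

Given $m$, there are at most $m$ values of $k$, and each determines $f$. Therefore

$$\#\{T\text{ regular}:M-|T|=m\}\le e^{4m\ell}.\tag{7}$$

Two observations about MMV rounds that start from a regular set will be needed.

- In Theorem 1, $\dim\mathcal R=\min(k,B)<m$. If $1\le k\le B$, then $\mathcal R$ is the span of $\Pi A_U$, so line 2 returns a nonempty set. Lines 3 and 4 are therefore used only when $k>B$.
- In Theorem 2, $m>B^2$ by (6). Hence $\dim\mathcal R<m$, and line 3 is never used.

### B. False Selections

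**Lemma 1.** *Fix the projections and residuals, and score an independent standard Gaussian column (for DCS, one column per channel). Its energy score is stochastically dominated by $\chi^2_B$. If $\dim\mathcal R=B<m$, so is its nested score.*

*Proof.* The energy score is chi-square with at most $B$ degrees of freedom.

For the nested score, use an orthonormal basis adapted to the subspaces $\mathcal R_i$. The ratios $d_i/d_{i-1}$ are independent with laws $\mathrm{Beta}(\frac{m-i}2,\frac12)$. Thus $\ln(d_{i-1}/d_i)$ has density proportional to

$$e^{-(m-i)t/2}(1-e^{-t})^{-1/2}=e^{-\omega_it/2}\big(2\sinh(t/2)\big)^{-1/2}.$$

Its ratio to the density of $\chi_1^2/\omega_i$ is proportional to $(t/\sinh(t/2))^{1/2}$, which decreases. Each of the $B$ independent terms in (3) is therefore dominated by $\chi_1^2$. ∎

The Chernoff bound with parameter $(1-B/\lambda)/2\ge1/8$ gives

$$\mathbb P(\chi_B^2\ge\lambda+t)\le p_0e^{-t/8}\quad(t\ge0),\qquad p_0=e^{-B\varphi(2-8\delta)/2}.\tag{8}$$

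**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $\gamma$. A procedure queries a bounded number of measurable sets. Each query reveals the indices and values of the points in that set, and is chosen using earlier answers and independent side information. Suppose that the union of the queried sets almost surely has measure at most $p<1$. Then the number of revealed points is stochastically dominated by $\mathrm{Bin}(n,p)$.*

*Proof.* By induction, given the answers so far, the unrevealed points are i.i.d. from $\gamma$ conditioned on the complement of the queried region. Suppose that $n'$ points remain and that this region has measure $q$. We claim that the number still to be revealed is dominated by $\mathrm{Bin}(n',\frac{p-q}{1-q})$.

This is clear when no queries remain. If the next query raises the measure to $q'$, it reveals $Z\sim\mathrm{Bin}(n',\frac{q'-q}{1-q})$ new points. Adding a conditionally $\mathrm{Bin}(n'-Z,\frac{p-q'}{1-q'})$ variable gives exactly $\mathrm{Bin}(n',\frac{p-q}{1-q})$. Backward induction proves the claim. ∎

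**Lemma 3.** *In the setting of Theorem 1 or 2, with probability at least $1-e^{-c_1BF}$, the set $T\cup J$ is regular in every round.*

*Proof.* Apply Lemma 2 to the columns outside $S$. For DCS, a point is the tuple $(a_n(1),\dots,a_n(B))$. The side information consists of the columns in $S$ and the noise.

Each test in lines 2–4 is a query, because the score functions depend only on the side information and on columns already selected. In line 4, the sets are queried in the order $j=1,2,\dots$, up to the accepted index. Follow the run until it exits or until the end of the first round in which the number of revealed points reaches $F$. Every round followed starts from a regular set.

We bound the measure of the queried region.

- Line 2 queries a proper subspace, which has measure zero.
- Line 3 is used at most $B^2$ times. By Lemma 1 and (8), each use queries measure at most $p_0$.
- If line 4 accepts the index $j$, it queries measure at most $p_0j/m$. Unless this is the last round followed, the next round has dimension $m'\le m-j$ with $m'>\Delta/2$, and $j/m\le\ln(m/m')$. These contributions sum to at most $p_0\ln(2M/\Delta)$. The last round adds at most $p_0$.

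The total is at most $p=3B^2p_0$. By (4) and the choice of $\delta$,

$$\frac{eNp}F\le3eB^4\exp\Big(\frac B{c_*+\eta}-\frac B{c_*+\eta/2}\Big)\le e^{-c_1B}.$$

In particular $p<1$. The probability of revealing at least $F$ points is at most $\binom NFp^F\le e^{-c_1BF}$. ∎

### C. Scores on the Support

Let $\xi$ be a Gaussian vector with arbitrary mean and covariance at most $I$. Then

$$\mathbb Ee^{-t\|\xi\|^2}\le\exp\Big(-\frac{t\,\mathbb E\|\xi\|^2}{1+2t}\Big),\qquad t>0.\tag{9}$$

To see this, diagonalize the covariance. A coordinate with mean $a$ and variance $s\le1$ contributes $(1+2ts)^{-1/2}e^{-ta^2/(1+2ts)}$, and $\frac12\ln(1+2ts)\ge ts/(1+2t)$.

Markov's inequality with $t=\delta/8$ gives the implication

$$\mathbb Ee^{-tZ}\le e^{-t\mu/(1+4t)}\ \text{ for all }t>0\quad\Longrightarrow\quad\mathbb P\big(Z\le(1-\delta)\mu\big)\le e^{-\delta^2\mu/16}.\tag{10}$$

**Lemma 4.** *Fix a regular $T$ such that $\Sigma_U+\Sigma_w$ is invertible and $\theta(U)\ge(1-\delta)B$. For MMV, assume also that $m>B^2$. With probability at least $1-e^{-c_2Bm}$, line 4 applied to $T$ accepts some $j$.*

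*Proof.* Consider MMV first. Condition on $A_T$ and use orthonormal coordinates on the range of $\Pi$. Then $G=\Pi A_U$ is a standard Gaussian $m\times k$ matrix. Put

$$\Gamma=\Sigma_U+\Sigma_w,\qquad\tilde Y=(r(1),\dots,r(B))\Gamma^{-1/2},\qquad Q=X_U\Gamma^{-1/2}.$$

The matrix $\tilde Y$ is standard Gaussian and spans $\mathcal R$. Moreover $Q^TQ\preceq I$ and $\|Q\|_F^2=\theta:=\theta(U)$. Gaussian regression gives

$$G=\tilde YQ^T+G'(I-QQ^T)^{1/2},$$

where $G'$ is standard Gaussian and independent of $\tilde Y$.

Let $Z=\sum_{n\in U}e_n=\|P_{\mathcal R}G\|_F^2$. Given $\tilde Y$, the matrix $P_{\mathcal R}G$ is Gaussian with covariance at most $I$ and second moment $\|\tilde YQ^T\|_F^2+B(k-\theta)$. In turn, $\tilde YQ^T$ has covariance at most $I$ and second moment $m\theta$. Applying (9) twice gives the hypothesis of (10) with

$$\mu=Bk+(m-B)\theta.$$

For DCS, apply the same argument to each channel separately. The channels are independent, so the hypothesis of (10) holds with $\mu=Bk+(m-1)\theta$.

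Let $s=m+k-1$. Since $\theta>0$ forces $k\ge1$, (6) gives $s\ge\max(2k,m)$. In both models $\mu\ge(1-2\delta)Bs$ once $B\ge1/\delta$. If also $\delta B\ge8$, then with probability at least $1-e^{-c_2Bm}$,

$$Z\ge(1-3\delta)Bs\ge\lambda k+8m.\tag{11}$$

If no index were accepted, the $j$th largest score in $U$ would be less than $\lambda+8\ln(m/j)$ for every $j\le k$. Since $\sum_{j\le m}\ln(m/j)\le m$, this contradicts (11). ∎

**Lemma 5.** *Consider noiseless MMV with nondegenerate $X$, and fix a regular $T$ with $k>B$. After decreasing $c_2$ if necessary, $\max_{n\in U}L_n\ge\lambda$ with probability at least $1-e^{-c_2Bm}$.*

*Proof.* Set $\omega_{B+1}=0$. Summation by parts gives

$$L_n=\sum_{i=1}^B(\omega_i-\omega_{i+1})\ln\frac{d_0(n)}{d_i(n)},$$

with positive coefficients. Let $D_i=\sum_{n\in U}d_i(n)$. Averaging over $n$ with weights $d_0(n)/D_0$ and using Jensen's inequality, we obtain

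$$\max_{n\in U}L_n\ge\sum_{i=1}^B(\omega_i-\omega_{i+1})\ln\frac{D_0}{D_i}=\sum_{i=1}^B\omega_i\ln\frac{D_{i-1}}{D_i}.\tag{12}$$

The law of the right side does not depend on $X$. Indeed, choose an orthogonal $k\times k$ matrix $O$ whose first $i$ columns have the same span as the first $i$ columns of $X_U$, for every $i\le B$. With $G=\Pi A_U$ as before, $GO$ is standard Gaussian and its first $i$ columns span $\mathcal R_i$.

By the Bartlett decomposition [21], the triangular QR factor of $GO$ has independent entries. Its $i$th diagonal entry has square $\chi^2_{m-i+1}$, and its entries above the diagonal are standard Gaussian. Row $i$ therefore has squared norm $\chi^2_{\nu_i}$ with $\nu_i=m+k-2i+1$.

The quantity $D_i$ is the sum of the squared norms of rows $i+1,\dots,k$, and has $h_i=(m-i)(k-i)$ degrees of freedom. Hence the ratios $D_i/D_{i-1}$ are independent with laws $\mathrm{Beta}(h_i/2,\nu_i/2)$.

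The density of $\ln(D_{i-1}/D_i)$, divided by that of $\chi^2_{\nu_i}/h_{i-1}$, is proportional to

$$e^t\big((e^t-1)/t\big)^{\nu_i/2-1},$$

which increases. So the right side of (12) stochastically dominates $\sum_i(\omega_i/h_{i-1})\chi^2_{\nu_i}$, with independent terms.

Keep the terms with $i\le B'=\lceil(1-\delta)B\rceil$. For these, $\nu_i\ge m-i+1\ge\delta m\ge\delta B$. Also $\nu_i\ge2(k-i+1)$ by (6). For large $B$ it follows that

$$\frac{\omega_i}{h_{i-1}}\ge\frac{1-\delta}{k-i+1}\ge\frac{2(1-\delta)}{\nu_i}.$$

The variable $\delta m\sum_{i\le B'}\chi^2_{\nu_i}/\nu_i$ is the squared norm of a Gaussian vector with covariance at most $I$, and has mean $\delta mB'$. By (9) and (10), the right side of (12) is at least $2(1-\delta)^3B\ge\lambda$, except with probability $e^{-\delta^3mB'/16}$. ∎

### D. Proof of Theorems 1 and 2

Assume that the conclusion of Lemma 3 holds, and that those of Lemmas 4 and 5 hold for every regular set to which they apply. Choose $C$ so that $4\ell\le c_2B/2$. By (6) and (7), and since each set needs only one of Lemmas 4 and 5, the failure probability is at most

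$$e^{-c_1BF}+\sum_{m>\Delta/2}e^{-c_2Bm/2}\le e^{-c_1BF}+2e^{-c_2B\Delta/4}.$$

We have $\Delta\ge F$, $BF\ge B\ge\ln(N/\Delta)$ and $BF\ge\max(B,\Delta/B)\ge\sqrt\Delta\ge\frac12\ln\Delta$. Thus $BF\ge\frac13\ln N$, and the failure probability is at most $3N^{-c}$.

On this event the run visits only regular sets, and $|T|+|J|<K+F\le M$ in every round. It therefore exits only if the residuals vanish or $J=\emptyset$.

*Theorem 1.* Suppose that the residuals do not vanish, so $k\ge1$. For DCS, $\theta(U)=B$, and Lemma 4 gives $J\ne\emptyset$. For MMV with $k\le B$, line 2 gives $J\neq\emptyset$. For MMV with $k>B$, we have $\theta(U)=B$, and $J\ne\emptyset$ follows from Lemma 4 if $m>B^2$ and from Lemma 5 otherwise.

The run thus ends with $y(b)$ in the span of $A_T(b)$ for every $b$. Since $|T\cup S|<M$, the columns of $A_{T\cup S}(b)$ are independent, and the output equals $X$. ∎

*Theorem 2.* The residuals are almost surely nonzero for every regular set. The run therefore ends because line 4 accepts no index. Lemma 4 then gives $\theta(S\setminus T)<(1-\delta)B$, and regularity gives $|T\setminus S|<\Delta/B^2$. ∎

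### E. Proof of Theorem 3

A test may ignore columns of $Y$, so we can assume $B=\lfloor(c_*-\eta)\ln N\rfloor$. Then $\ln K=o(B)$ and $DB=o(K)$. Under $\mathbb P_1$, the matrix $Y$ is standard Gaussian and independent of $X$. In this appendix, $\delta$ and $c$ denote new small constants depending on $\eta$.

We use two standard facts.

- With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $M\times d$ matrix, $d\le M$, lie within $\sqrt d+t$ of $\sqrt M$ [22].
- If $J\subseteq S$ has $j\le K-B$ elements, then $X_J$ has density
$$\kappa_j\det(I-X_JX_J^T)^{(K-B-j-1)/2},\qquad\kappa_j=\pi^{-jB/2}\prod_{i=0}^{j-1}\frac{\Gamma(\frac{K-i}2)}{\Gamma(\frac{K-B-i}2)},$$
on $\{X_JX_J^T\prec I\}$ [23, Ch. 7]. Since $(\ln\Gamma)'(u)\le\ln u$, we have $\kappa_j\le(K/2\pi)^{jB/2}$.

*Step 1: a typical event.* Let $\mathcal E$ be the event that

1. $\|x_n\|^2\le(1+\delta)B/K$ for all $n\in S$;
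2. the squared singular values of $(A_J,Y)$ are at least $(1-\delta)M$ for all $J\subseteq S$ with $|J|\le D$;
3. $\|Y^Ta_n\|^2\le2(1+\delta)BM$ for all $n\in S$.

We check that $\mathbb P_1(\mathcal E)\to1$. Each $\|x_n\|^2$ has law $\mathrm{Beta}(\frac B2,\frac{K-B}2)$, so condition 1 fails with probability $O(Ke^{-cB})=o(1)$.

Given $X$ satisfying condition 1, the rows of $(A_J,Y)$ are i.i.d. Gaussian with covariance at least $(1-\|X_J\|_F)I=(1-o(1))I$. There are $e^{o(M)}$ sets $J$, so condition 2 follows from the first fact.

For condition 3, write $a_n=Yx_n+(1-\|x_n\|^2)^{1/2}z$, with $z$ standard Gaussian and independent of $(X,Y)$. With high probability $\|Y\|^2\le(1+o(1))M$. Given such $X$ and $Y$, the projection of $a_n$ onto the columns of $Y$ has covariance at most $I$ and second moment at most $(2+\delta+o(1))B$. By Gaussian concentration, its squared norm exceeds $(2+3\delta/2)B$ with probability at most $e^{-cB}$. A union bound over $n\in S$ gives condition 3.

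*Step 2: the density of a few columns.* Fix $S$ and $J\subseteq S$ with $1\le j=|J|\le D$. Let $\Lambda_J$ be the density, relative to $\mathbb P_0$, of the $(Y,A_J)$-marginal of $\mathbb P_1(\,\cdot\cap\mathcal E\mid S)$.

Put $P=X_JX_J^T$ and $E=A_J-YX_J^T$. Given $X$ and $Y$, the rows of $E$ are i.i.d. $\mathcal N(0,I-P)$. Since $(I-P)^{-1}\succeq I+P$, the likelihood ratio of $A_J$ is at most

$$\det(I-P)^{-M/2}\exp\Big(\langle A_J^TY,X_J\rangle-\tfrac12\|YX_J^T\|_F^2-\tfrac12\|EX_J\|_F^2\Big).$$

By condition 2, both squared norms are at least $(1-\delta)M\|X_J\|_F^2$. For the second one, use $EX_J=A_JX_J-YX_J^TX_J$.

Multiply by the density of $X_J$. The determinants combine to $\det(I-P)^{-(M-K+B+j+1)/2}$. By condition 1, $\operatorname{tr}P\le2jB/K=o(1)$, so this factor is $e^{o(jB)}$ uniformly in $j\le D$. Extending the integral over $X_J$ to all of $\mathbb R^{j\times B}$ gives

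$$\Lambda_J\le e^{o(jB)}\Big(\frac K{2(1-\delta)M}\Big)^{jB/2}\exp\Big(\frac{\|A_J^TY\|_F^2}{4(1-\delta)M}\Big).$$

The density vanishes unless condition 3 holds for all $n\in J$. Therefore $\Lambda_J\le\rho^j$, where

$$\ln\rho=\frac B2\Big(\frac{1+\delta}{1-\delta}-\ln\big(2(1-\delta)\big)+o(1)\Big).$$

The expression in parentheses tends to $1-\ln2=2/c_*$ as $N\to\infty$ and $\delta\to0$. For small $\delta$ we thus have $\rho\le N^{1-c}$. Since $\mathbb E_0\Lambda_J\le1$, also $\mathbb E_0\Lambda_J^2\le\rho^j$.

*Step 3: summation.* Assume $\mathbb E_0g=0$. Take the orthogonal Hoeffding decomposition $g=\sum_{|J|\le D}g_J$ in the columns of $A$, conditionally on $Y$. Here $g_J$ depends on $(Y,A_J)$ and has mean zero in each column indexed by $J$. By Step 2, the decomposition of each summand of $g$ also holds $\mathbb P_1$-almost surely on $\mathcal E$.

Given $S$, the columns outside $S$ are standard Gaussian and independent of $(X,Y,A_S)$. Hence $\mathbb E_1[g_J1_{\mathcal E}\mid S]=0$ unless $J\subseteq S$, an event of probability at most $(K/N)^{|J|}$. With norms in $L^2(\mathbb P_0)$,

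$$|\mathbb E_1[g_J1_{\mathcal E}]|\le(K/N)^{|J|}\rho^{|J|/2}\|g_J\|\qquad(J\ne\emptyset).$$

The matrix $Y$ has the same law under both distributions, so $|\mathbb E_1[g_\emptyset1_{\mathcal E}]|\le\|g_\emptyset\|\,\mathbb P_1(\mathcal E^c)^{1/2}$. The Cauchy–Schwarz inequality and $\binom Nj\le N^j/j!$ now give

$$|\mathbb E_1[g1_{\mathcal E}]|^2\le\Big(\mathbb P_1(\mathcal E^c)+e^{K^2\rho/N}-1\Big)\operatorname{Var}_0g=o(1)\operatorname{Var}_0g.$$

Finally,

$$\big|\mathbb P_1(\mathcal E)\,\mathbb E_1g-\mathbb E_1[g1_{\mathcal E}]\big|=|\operatorname{Cov}_1(g,1_{\mathcal E})|\le\sqrt{\mathbb P_1(\mathcal E^c)\operatorname{Var}_1g}.$$

Together with $\mathbb P_1(\mathcal E)\to1$, these two bounds prove the theorem. ∎
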